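\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbf{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arccosh}{arccosh}

\title{A Sharp Disclosure Threshold for Exact\\ Aggregation of Moments of I.I.D. Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that can add private numbers exactly can also compute their higher moments, but the moments carry information about individual values. We determine asymptotically how many moments can be aggregated. The data are i.i.d., with finite mean and a bounded density that is continuous and positive on an open interval and zero elsewhere. A passive, computationally unbounded coalition tries to confine the value of a node to a set of small total length. Let $n$ be the size of that node's component once the coalition is removed. For $k\sim\tau n$ moments, $0<\tau<1$, we prove a sharp threshold $\tau_c(x)$ that depends on the value $x$. Above it, every exact algorithm without a shared setup lets the coalition confine the value to $n$ exponentially short intervals, and we find the optimal exponent. Below it, consensus with pairwise masks over private links makes every set of vanishing length fail with probability tending to one. The threshold is $\sqrt{1-x^2}$ for uniform data on $[-1,1]$ and $e^{-x^2/2}$ for standard Gaussian data. The least achievable leakage in total variation tends to zero if and only if $k=o(n)$.
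\end{abstract}

\section{Introduction}

Sensor networks and metering systems need statistics of data that the individual nodes wish to keep secret. Average consensus can supply the sum without a trusted party. Mo and Murray \cite{mo} keep the limit exact by adding noise that cancels over time. He, Cai, Cheng, Pan and Shi \cite{he} obtain deterministic convergence with their SCDA algorithm. They measure its protection by $(\epsilon,\sigma)$-data-privacy, where $\sigma$ bounds the probability of locating a private value within $\epsilon$, and they ask that $\sigma\to0$ as $\epsilon\to0$. They also point out that, since the aggregation is exact, running it on powers of the data gives the variance and higher-order statistics.

The privacy cost of this last step is not analyzed in \cite{he}, and no choice of noise can remove it. The first moment of $n$ values says little about any one of them, whereas the first $n$ moments determine all of them up to order. In between, the attacker has fewer equations than unknowns. However, the equations are exact and nonlinear, and they may nearly fix some unknowns while leaving others free. We ask which values are disclosed by $k$ moments, and how accurately.

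The leakage caused by the output is the usual benchmark for private distributed processing \cite{li}, and it has recently been studied for nonlinear aggregates \cite{yu}. Guarantees for noise-free outputs are known for Boolean queries and for linear queries on Gaussian data \cite{bhaskar}. They are also known for sums of vectors that are log-concave or have independent whitened coordinates \cite{elkordy}. The vector $(X,X^2,\dots,X^k)$ lies on a curve and has neither property. For moments released with noise, \cite{zhang} gives local Cram\'er--Rao bounds. On the attack side, \cite{anari} studies how well the leading coefficients of a real-rooted polynomial approximate its largest root in the worst case. The closest work is in numerical analysis. Kuijlaars \cite{kuijlaars} used the constrained energy problem of Rakhmanov \cite{rakhmanov} and Dragnev and Saff \cite{dragnev} to describe which eigenvalues are found by the Lanczos method, that is, by Gauss quadrature built from moments. This analyzes one reconstruction method, so it gives no privacy guarantee. We are not aware of an earlier threshold that holds against all attacks.

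We find this threshold for i.i.d.\ data satisfying Assumption~\ref{as:data}, allowing the attacker to output a set rather than a single interval. There are three contributions. First, we give an attack on $k\sim\tau n$ moments that solves one least-squares problem and recovers the values $x$ with $\tau>\tau_c(x)$ to exponential accuracy. It reaches a given value with half as many moments as the Lanczos analysis requires. Second, we prove that neither the threshold nor the error exponent can be improved. Below the threshold, $\sigma\to0$ as $\epsilon\to0$, even if $n$ tends to infinity first. The proof moves the target value along a family of data sets with identical moments and nearly identical likelihood. Third, we prove that the posterior law of a node's value approaches its prior exactly when $k=o(n)$. Standard masking and cut arguments show that these are the optimal guarantees over all exact algorithms in our network model.

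Section~\ref{sec:model} gives the model and the privacy measure. Section~\ref{sec:main} presents the algorithms and the results, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

The network is a connected undirected graph on a set $V$ of $N$ nodes. Node $i$ knows $N$ and its neighbors, and it holds a private value $X_i$. Neighbors exchange real-valued messages in synchronous rounds. Each node has its own randomness, independent of the data and of the other nodes, so there is no shared setup. The following assumption is in force throughout.

\begin{assumption}\label{as:data}
The $X_i$ are i.i.d.\ with law $\mu$, and $\Ex|X_i|<\infty$. The law $\mu$ has a bounded density $f$, which is continuous and positive on an open interval $\Omega$, possibly unbounded, and zero outside $\Omega$.
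\end{assumption}

A nonempty coalition $V_c\subset V$ follows the algorithm, knows the graph and $f$, and has unlimited computing power. Its \emph{view} consists of its own data, its own randomness, and the messages on its own links in all rounds. Other links are private. The target is an honest node, numbered $1$. Let $V_1=\{1,\dots,n\}$ be its connected component after $V_c$ is deleted.

We write $|A|$ for the Lebesgue measure, or length, of a set $A$, and $|\nu|$ for the mass of a measure $\nu$. Measures are nonnegative and logarithms are natural.

\subsection{Problem Formulation}

An algorithm is \emph{exact} for $k$ moments if the output of every node converges in probability to $(\sum_{i\in V}X_i^j)_{j=1}^k$. Running SCDA on each power of the data is an example. We measure privacy as follows.

\begin{definition}\label{def:privacy}
An attack is a measurable rule that maps the view to a Borel set $A\subset\R$. For $\epsilon>0$ and an interval $I\subset\Omega$ of positive length, the disclosure probability is
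\[
\sigma(\epsilon,I)=\sup_{|A|\le2\epsilon}\Pr\{X_1\in A\mid X_1\in I\}.
\]
The total variation leakage is
\[
\Delta=\sup_A\big(\Pr\{X_1\in A\}-\Ex\,\mu(A)\big),
\]
where $|A|$ is now unrestricted.
\end{definition}

This adapts the $(\epsilon,\sigma)$-data-privacy of \cite{he}, in which $A$ is one interval of length $2\epsilon$. Here the probability includes the randomness of the data, and $I$ lets the protection depend on the value. We allow general sets because moments are symmetric: they can reveal a value without naming its owner. Upper bounds on our $\sigma$ also apply to single intervals. Remark~\ref{rem:list} shows that, with weak side information, the same threshold governs the identification of a named node's value.

The moments of the target's component are
\[
Y=(p_1,\dots,p_k),\qquad p_j=\sum_{i=1}^nX_i^j .
\]
Let $\sigma_{n,k}(\epsilon,I)$ and $\Delta_{n,k}$ be the quantities of Definition~\ref{def:privacy} when the view is $Y$ alone. The problem is to find the smallest $\sigma$ and $\Delta$ that exact algorithms can achieve as $n\to\infty$.

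\section{Private and Accurate Aggregation of Moments}\label{sec:main}

We first identify an optimal aggregation algorithm. We then design an attack, determine its accuracy, and show that no attack has a better threshold or exponent.

\subsection{Algorithm Design}

\emph{Masked consensus} uses the modular masks of Gupta, Katz and Chopra \cite{gupta}, with a growing modulus to accommodate unbounded data. At stage $r=1,2,\dots$, and for each $j\le k$, the ends of each link $\{i,l\}$ agree on a fresh mask $\xi_{il}=-\xi_{li}$, uniform modulo $2^r$. Node $i$ forms
\[
z_i=\Big(X_i^j+\sum_l\xi_{il}\Big)\bmod 2^r\ \in[0,2^r).
\]
The nodes run ordinary average consensus on the $z_i$ for enough rounds to obtain their sum within $2^{-r}$. Each node outputs its estimate reduced to $(-2^{r-1},2^{r-1}]$.

\begin{theorem}\label{th:reduction}
Under every exact algorithm, $Y$ is almost surely a function of the view. Hence $\sigma\ge\sigma_{n,k}$ and $\Delta\ge\Delta_{n,k}$. Masked consensus is exact and attains both bounds for every coalition and every target.
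\end{theorem}

The proof uses known arguments and is given in Appendix~\ref{ap:reduction}. It remains to understand $Y$.

\subsection{Design and Accuracy of the Attack}

Let $P(t)=\prod_{i=1}^n(t-X_i)=t^n+c_1t^{n-1}+\dots+c_n$. Newton's identities state that, as formal power series,
\begin{equation}\label{eq:newton}
1+\sum_{j=1}^nc_js^j=\exp\Big(-\sum_{j\ge1}p_js^j/j\Big).
\end{equation}
Thus $Y$ determines $P$ exactly up to a polynomial of degree at most $n-k-1$.

The size of $P$ is governed by logarithmic potentials. For a nonzero measure $\nu$ with bounded density and finite first moment, put
\[
u_\nu(z)=\int\log|z-t|\,d\nu(t),\qquad v_\nu=u_\nu-\min_\C u_\nu .
\]
For $0<\tau<1$, define the \emph{exponent} and the \emph{threshold} by
\begin{align}
E_\tau(x)&=\inf\{v_\nu(x):\ \nu\le\mu,\ |\nu|=\tau\},\label{eq:E}\\
\tau_c(x)&=\sup\{\tau\in(0,1):E_\tau(x)=0\},\label{eq:tauc}
\end{align}
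with $\sup\emptyset=0$. Scaling $\nu$ shows that $E_\tau$ is nondecreasing in $\tau$. Therefore $E_\tau(x)=0$ for $\tau<\tau_c(x)$ and $E_\tau(x)>0$ for $\tau>\tau_c(x)$. The constrained equilibrium measure of \cite{rakhmanov,dragnev} attains (\ref{eq:E}) for all $x$ at once, so $E_\tau$ is continuous (Lemma~\ref{lem:eq}).

Informally, $\nu$ describes about $k$ nodes whose values could be adjusted to compensate for a change in the value $x$. The largest adjustment exceeds that change by a factor of about $e^{nv_\nu(x)}$. A value is protected when some choice of $\nu$ avoids this exponential factor.

Algorithm~\ref{alg} fills in the unknown coefficients of $P$ so as to minimize the norm
\begin{equation}\label{eq:norm}
\|S\|^2=\int_\R S(t)^2e^{-2nu_\mu(t)}\frac{dt}{1+t^2}.
\end{equation}

\begin{algorithm}
\caption{Least-Squares Attack}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $c_1,\dots,c_k$ from the given moments by (\ref{eq:newton}).
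\STATE Among monic polynomials of degree $n$ with these leading coefficients, find the one, $\hat P$, of least norm (\ref{eq:norm}).
\STATE Output the real roots of $\hat P$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:attack}
Under Assumption~\ref{as:data}, let $k/n\to\tau\in(0,1)$, let $I\subset\Omega$ be a compact interval, and let $0<a<b$. With probability tending to one, every $X_i\in I$, $i\le n$, with $E_\tau(X_i)\ge b$ is within $e^{-an}$ of an output of Algorithm~\ref{alg}. This remains true if each moment is given with an error of at most $e^{-(b+C_f)n}$, where $C_f$ depends only on $f$.
\end{theorem}

The proof is given in Appendix~\ref{ap:attack}.

\subsection{Privacy of Exact Aggregation}

The following theorem is the main result. It is proved in Appendix~\ref{ap:main}.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:data}, let $k/n\to\tau\in(0,1)$, and let $I\subset\Omega$ be a compact interval of positive length.
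\begin{enumerate}
\item If $\tau<\tau_c(x)$ for all $x\in I$, then
\[
\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \sigma_{n,k}(\epsilon,I)=0 .
\]
\item If $\tau>\tau_c(x)$ for all $x\in I$, then $\min_IE_\tau>0$, and
\[
\sigma_{n,k}(e^{-an},I)\to1\quad\text{for }0<a<\min_IE_\tau .
\]
\item In all cases,
\[
\sigma_{n,k}(e^{-an},I)\to0\quad\text{for }a>\max_IE_\tau .
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{th:reduction}, part 2) applies to every exact algorithm, including SCDA, and parts 1) and 3) apply to masked consensus. Since $I$ may be arbitrarily short, $E_\tau(x)$ is the optimal error exponent at $x$.

The threshold is explicit for mixtures of centered arcsine laws. Such mixtures are a standard way to solve equilibrium problems \cite{buyarov}.

\begin{corollary}\label{cor:explicit}
Suppose in addition that $X_1$ has the law of $\rho\cos\Theta$, where $\rho>0$ has no atoms and $\Theta$ is an independent uniform angle. Choose $r_\tau$ with $\Pr\{\rho>r_\tau\}=\tau$. Then
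\begin{align*}
\tau_c(x)&=\Pr\{\rho>|x|\},\\
E_\tau(x)&=\Ex\big[\arccosh(|x|/\rho);\ r_\tau<\rho<|x|\big].
\end{align*}
In particular, $\tau_c(x)=\sqrt{1-x^2}$ for uniform data on $[-1,1]$, and $\tau_c(x)=e^{-x^2/2}$ for standard Gaussian data.
\end{corollary}

\begin{IEEEproof}
The law $\omega_r$ of $r\cos\Theta$ has $v_{\omega_r}=0$ on $[-r,r]$ and $v_{\omega_r}(x)=\arccosh(|x|/r)$ elsewhere on $\R$. Let $\nu=\Ex[\omega_\rho;\rho>r_\tau]$. All the potentials in this mixture are minimal at $0$, so $v_\nu=\Ex[v_{\omega_\rho};\rho>r_\tau]$. This vanishes on $[-r_\tau,r_\tau]$, which contains $\supp(\mu-\nu)$. Lemma~\ref{lem:eq} gives $E_\tau=v_\nu$, and the formula for $\tau_c$ follows. For the examples, use polar coordinates for the planar projection of a uniform point on the unit sphere, and for a standard planar Gaussian vector.
\end{IEEEproof}

\begin{corollary}\label{cor:fraction}
Let $k/n\to\tau\in(0,1)$, where $\mu\{\tau_c=\tau\}=0$. If $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(n)$, then
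\[
\sigma_{n,k}(\epsilon_n,\Omega)\to\mu\{\tau_c<\tau\}.
\]
For uniform data the limit is $1-\sqrt{1-\tau^2}$.
\end{corollary}

\begin{IEEEproof}
The disjoint sets $\{E_\tau>0\}$ and $\{\tau_c>\tau\}$ are open in $\Omega$ by Lemmas~\ref{lem:eq} and~\ref{lem:smooth}. Up to null sets, they cover $\Omega$ and the first equals $\{\tau_c<\tau\}$. Approximate each from inside by finitely many compact intervals. Apply Theorem~\ref{th:attack} to the first and part 1) of Theorem~\ref{th:main} to the second.
\end{IEEEproof}

\begin{remark}
Gauss quadrature with $j$ nodes uses $2j-1$ moments. With $\tau n$ moments, the region of exponential convergence in \cite{kuijlaars} is therefore $\{E_{\tau/2}>0\}$ in our notation. For equally spaced points its boundary is already given by a semicircle \cite{rakhmanov,kuijlaars}. Algorithm~\ref{alg} uses the fact that all values have the same weight, and it reaches $\{E_\tau>0\}$. For uniform data and $\tau=1/2$, the two regions contain about $3.2\%$ and $13.4\%$ of the values.
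\end{remark}

\begin{remark}\label{rem:list}
Condition on $X_1\in I$. Give the attacker $Y$ and a shuffled list made of $X_1$ and $\ell_n-1$ independent decoys with law $\mu(\cdot\mid I)$, where $\ell_n\to\infty$ and $\log\ell_n=o(n)$. In case 2) of Theorem~\ref{th:main}, with probability tending to one, $X_1$ is the only candidate in $A$ and is identified. In case 1), the probability of identifying it tends to zero. Indeed, let $A$ carry the singular part of the posterior of $X_1$ and the points where its density relative to $\mu(\cdot\mid I)$ exceeds $T$. Then $|A|=O(1/T)$, and success with $X_1\notin A$ has probability at most $T/\ell_n$. Let $n\to\infty$ and then $T\to\infty$.
\end{remark}

The last theorem says when the moments reveal essentially nothing about a node. It is proved in Appendix~\ref{ap:sub}.

\begin{theorem}\label{th:sub}
Under Assumption~\ref{as:data}, for any sequence $k=k(n)$, we have $\Delta_{n,k}\to0$ if and only if $k/n\to0$.
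\end{theorem}

\subsection{Complexity of the Attack}

The inner products of monomials in (\ref{eq:norm}) depend only on $f$ and $n$. Once they are known, Algorithm~\ref{alg} takes $O(n^3)$ arithmetic operations and one root computation. If the coalition does not disconnect the network, it obtains $Y$ by subtracting its own contribution from the output. In that case neither encryption nor a trusted aggregator prevents the attack. For a general coalition, Theorem~\ref{th:reduction} makes no claim about the cost of extracting $Y$. Theorem~\ref{th:attack} needs $O(n)$ correct digits after the point in each moment, so it does not cover fixed-precision outputs. The upper bounds on $\sigma_{n,k}$ and $\Delta_{n,k}$ hold for any rounding of $Y$.

\section{Conclusions and Further Discussions}\label{sec:conc}

For data satisfying Assumption~\ref{as:data}, we have determined the asymptotic privacy cost of exact higher-order aggregation. With an optimal algorithm, $o(n)$ moments leak a vanishing amount about each node. With $\tau n$ moments, values with $\tau_c(x)>\tau$ cannot be confined to sets of vanishing length, while values with $\tau_c(x)<\tau$ are recovered with error exponent $E_\tau(x)$.

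Several questions remain. We do not describe the window around $\tau=\tau_c(x)$ or the rate at which $\sigma$ tends to zero. Without pairwise masks, a curious node also learns weighted sums of the inputs \cite{mo}, so the threshold of SCDA itself may be lower than $\tau_c$. Finally, our proofs represent scalar data by a polynomial, and vector-valued data will need another approach.

\appendices

\section{The proof of Theorem \ref{th:reduction}}\label{ap:reduction}

\begin{IEEEproof}
We use the fact that interaction preserves conditional independence, as in \cite{maurer}. Let $U$ be the data and randomness of $V_1$, and let $U'$ be those of the other honest nodes. Let $\mathcal F_r$ be generated by the view after $r$ rounds. Then $U$ and $U'$ are independent given $\mathcal F_0$. In round $r+1$, the messages from $V_1$ to $V_c$ are functions of $(U,\mathcal F_r)$. Those from the other honest nodes are functions of $(U',\mathcal F_r)$. By induction, $U$ and $U'$ are independent given each $\mathcal F_r$. By martingale convergence, they are independent given the whole view.

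Let $Y'$ be the moment vector of the other honest nodes. By exactness, the view determines $Y+Y'$. Given the view, $Y$ is thus both independent of $Y'$ and a function of $Y'$, so it is constant.

In masked consensus the masks cancel modulo $2^r$. The output is within $2^{-r}$ of the true sum as soon as $2^{r-1}$ exceeds the absolute value of that sum by more than one. Hence the algorithm is exact.

Now fix all data and all masks on links not inside $V_1$. Since $V_1$ has a spanning tree, the map from its internal masks to their node sums is a homomorphism onto the zero-sum vectors modulo $2^r$. So $(z_i)_{i\in V_1}$ is uniform subject to its sum, which is $p_j$ plus fixed masks. This holds independently for each stage and each $j$. Consequently the law of the view given $X_1,\dots,X_n$ depends only on $Y$. Any attack can therefore be simulated from $Y$ and independent randomness. Conditioning on that randomness gives $\sigma\le\sigma_{n,k}$ and $\Delta\le\Delta_{n,k}$.
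\end{IEEEproof}

\section{The proof of Theorem \ref{th:attack}}\label{ap:attack}

We begin with standard facts about potentials. If $\nu$ has bounded density and finite first moment, then $u_\nu$ is continuous and subharmonic on $\C$ and harmonic off $\supp\nu$. Moreover,
\begin{equation}\label{eq:asym}
u_\nu(z)=|\nu|\log|z|+o(1),\qquad z\to\infty .
\end{equation}
To see this, integrate $\log|1-t/z|$ separately over $|t|\le|z|/2$, over $|t-z|<1/|z|$, and over the remaining set, which has mass $O(1/|z|)$.

We use the extended maximum principle \cite[Th.~3.6.9]{ransford} in the following form. Let $K\subset\R$ be closed with $|K|>0$. If a function is upper semicontinuous and bounded above on $\C$, and subharmonic off $K$, then its supremum over $\C$ equals its supremum over $K$.

The next lemma is a form of the constrained energy problem of \cite{rakhmanov,dragnev}.

\begin{lemma}\label{lem:eq}
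For $0<\tau<1$ there is $\nu_\tau\le\mu$ of mass $\tau$ with $v_{\nu_\tau}=0$ on $\supp(\mu-\nu_\tau)$. Every such measure satisfies $v_{\nu_\tau}\le v_\nu$ on $\C$ for all $\nu\le\mu$ of mass $\tau$. In particular, $E_\tau=v_{\nu_\tau}$. The first two statements also hold when $\mu$ is replaced by its restriction to an interval of mass greater than $\tau$.
\end{lemma}

\begin{IEEEproof}
Maximize $\iint\log|s-t|\,d\nu(s)d\nu(t)$ over $\nu\le\mu$ of mass $\tau$. The densities $d\nu/d\mu$ form a weakly compact subset of $L^2(\mu)$, and the kernel is square integrable. So a maximizer $\nu_\tau$ exists. Let $K=\supp(\mu-\nu_\tau)$.

If $u_{\nu_\tau}(s)<u_{\nu_\tau}(t)$ for some $s\in\supp\nu_\tau$ and $t\in K$, moving a little mass from near $s$ to near $t$ would increase the integral. Also, by (\ref{eq:asym}) and harmonicity, $u_{\nu_\tau}$ attains its minimum on $\supp\nu_\tau$. Hence $v_{\nu_\tau}=0$ on $K$.

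Off $K$ we have $\nu_\tau=\mu\ge\nu$, so $v_{\nu_\tau}-v_\nu$ is subharmonic there. It is bounded by (\ref{eq:asym}) and nonpositive on $K$. The maximum principle makes it nonpositive everywhere. The same proof applies to a restriction of $\mu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:attack}]
Write $u=u_\mu$ and $\eta=(b-a)/7$. With probability tending to one, $\sum_i|X_i|\le n(1+\Ex|X_1|)$, all gaps $|X_i-X_l|$ are at least $n^{-3}$, and
\begin{align}
|P(t)|&\le e^{n(u(t)+\eta)}&&\text{for all }t\in\R,\label{eq:Pup}\\
|P'(X_i)|&\ge e^{n(u(X_i)-\eta)}&&\text{for all }X_i\in I.\label{eq:Plow}
\end{align}
The first two claims follow from the law of large numbers and a union bound. For large $|t|$, (\ref{eq:Pup}) follows from (\ref{eq:asym}) and $\log|t-X_i|\le\log|t|+|X_i|/|t|$. On a compact set, bound $\log|t-X_i|$ by $\log\max\{|t-X_i|,\kappa\}$ with $\kappa$ small. This function is Lipschitz in $t$, so its empirical mean converges uniformly, and its expectation is at most $u(t)+2\kappa\|f\|_\infty$. For (\ref{eq:Plow}), condition on $X_i\in I$. Then $\log|P'(X_i)|$ is a sum of $n-1$ i.i.d.\ terms with mean $u(X_i)$ and uniformly bounded fourth moment. The failure probability is $O(n^{-2})$ for each $i$. We work on the event where all four claims hold.

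Let $T$ be the polynomial formed by the errors in the leading coefficients computed in step 1. If the moments have errors at most $\gamma$, then by (\ref{eq:newton}) the absolute values of the coefficients of $T$ sum to at most $(e^{k\gamma}-1)\prod_i(1+|X_i|)$. By (\ref{eq:asym}), $\log\max\{1,|t|\}-u(t)$ is bounded. Hence, for a suitable $C_f$ and large $n$,
\begin{equation}\label{eq:T}
|T(t)|\le e^{n(u(t)-b)},\qquad t\in\R .
\end{equation}
The polynomial $P+T$ is feasible in step 2. So $R=\hat P-P-T$ has degree less than $n-k$, and
\[
\|R\|\le2\|P+T\|\le4\sqrt\pi\,e^{\eta n}.
\]

Expanding in Legendre polynomials gives $\sup_J|S|\le(n+1)|J|^{-1/2}\|S\|_{L^2(J)}$ for every interval $J$ and every $S$ of degree at most $n$. Choose $t_0$ with $|u(t)-\log|t||\le\eta/2$ for $|t|\ge t_0$. Split $[-t_0,t_0]$ into finitely many intervals on which $u$ varies by at most $\eta$. Apply the inequality to $R$ on these intervals, and to $s^nR(1/s)$ on $[-1/t_0,1/t_0]$. For large $n$ this gives
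\begin{equation}\label{eq:R1}
|R(t)|\le e^{n(u(t)+3\eta)},\qquad t\in\R .
\end{equation}

We now use the low degree of $R$. Let $\lambda=\mu-\nu_\tau$, $K=\supp\lambda$ and $m_\tau=\min u_{\nu_\tau}$. By Lemma~\ref{lem:eq}, $u=u_\lambda+m_\tau+E_\tau$, with $E_\tau=0$ on $K$. Put
\[
n'=\max\{n,(n-k)/(1-\tau)\}=n+o(n).
\]
The function $\log|R|-n'u_\lambda$ is subharmonic off $K$. It is bounded above because $\deg R\le n'|\lambda|$. Since $u_\lambda$ is bounded below, (\ref{eq:R1}) bounds the function on $K$ by $n(m_\tau+3\eta)+o(n)$. The maximum principle extends this bound to $\C$. Thus, on a fixed compact neighborhood of $I$ and for large $n$,
\begin{equation}\label{eq:R2}
|R|\le e^{n(u-E_\tau+4\eta)} .
\end{equation}

Let $X_i\in I$ with $E_\tau(X_i)\ge b$, and let $h=e^{-an}$. By (\ref{eq:Plow}) and the gap bound, the numbers $P(X_i\pm h)$ have opposite signs and absolute values at least $\frac12e^{n(u(X_i)-b+6\eta)}$. By (\ref{eq:T}), (\ref{eq:R2}) and uniform continuity, $|R+T|\le e^{n(u(X_i)-b+5\eta)}$ at both points. Hence $\hat P=P+R+T$ changes sign between them.
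\end{IEEEproof}

\section{The proof of Theorem \ref{th:main}}\label{ap:main}

The first lemma selects a subpopulation with a smooth density. The second shows that this subpopulation hides the target. We identify a density with its measure. Note that $v_{c\nu}=cv_\nu$, that $v$ of a mixture is at most the mixture of the $v$'s, and that
\[
v_{\phi_*\nu}(\phi(z))=v_\nu(z)
\]
when $\phi_*\nu$ is the image of $\nu$ under an increasing affine map $\phi$.

\begin{lemma}\label{lem:smooth}
Let $x\in\Omega$ and $0<\tau<1$. Suppose that either (a) $b=0$ and $\tau<\tau_c(x)$, or (b) $b>E_\tau(x)$. Then there is a smooth compactly supported function $g$ with $0\le g\le f$, $\int g>\tau$, and $v_g\le b$ on a neighborhood of $x$.
\end{lemma}

\begin{IEEEproof}
There is $\nu\le\mu$ with $|\nu|>\tau$ such that $v_\nu(x)=0$ in case (a) and $v_\nu(x)<b$ in case (b). In case (a), take $\nu_{\tau'}$ with $\tau<\tau'<\tau_c(x)$. In case (b), take $(1-\eta)\nu_\tau+\eta\mu$ with $\eta$ small.

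First, we make the support compact. Translate so that $x=0$. Take $r_0>0$ and a compact interval $J$ with $[-4r_0,4r_0]\subset J\subset\Omega$. For $t\notin J$ and $r\in[r_0,2r_0]$, the balayage of a unit mass at $t$ onto $[-r,r]$ is the probability density
\[
\frac{\sqrt{t^2-r^2}}{\pi|t-s|\sqrt{r^2-s^2}}\le\frac{2}{\pi\sqrt{r^2-s^2}},\qquad|s|<r .
\]
Its potential minus $\log|z-t|$ equals a constant plus the Green function of the complement of $[-r,r]$ with pole $t$ \cite[Sec.~II.4]{saff}. This difference is therefore minimal at $z=0$.

Replace the part of $\nu$ outside $J$ by its balayage, averaged over $r\in[r_0,2r_0]$. The mass is unchanged and $v_\nu(x)$ does not increase. The added density is $O(\mu(\R\setminus J))$ and is supported in $[-2r_0,2r_0]$, where $f$ is bounded below. Take $J$ large and multiply the new measure by a constant slightly below one. We obtain $\nu\le\mu|_J$ with the properties stated at the start.

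Next, consider the maps $\phi_y(t)=y+(1-\kappa)t$ for $|y|\le\kappa r_0$. They send $J$ into itself and move its points by $O(\kappa)$. The density $f$ is uniformly continuous and bounded below on $J$. So for each $c<1$ and all small $\kappa>0$,
\begin{equation}\label{eq:push}
c\,(\phi_y)_*\nu'\le\mu|_J\quad\text{whenever }\nu'\le\mu|_J .
\end{equation}
In case (a), choose $c$ with $c|\nu|>\tau$. The measure $c(\phi_y)_*\nu$ has $v=0$ at $y$. Hence the measure given by Lemma~\ref{lem:eq} for $\mu|_J$ and mass $c|\nu|$ has $v=0$ at all these $y$, and we replace $\nu$ by it. In both cases we now have $|\nu|>\tau$ and $v_\nu\le b$ near $x$. In case (b) this follows from continuity.

Finally, choose again $c<1$ with $c|\nu|>\tau$, and a sufficiently small $\kappa$. Let $g$ be the average of $c(\phi_y)_*\nu$ against a smooth probability density supported in $|y|\le\kappa r_0$. This average is a convolution, so it is smooth, and $g\le f$ by (\ref{eq:push}). All the averaged measures have $v\le b$ on a common neighborhood of $x$, and hence so does $g$.
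\end{IEEEproof}

\begin{lemma}\label{lem:hide}
Let $g$ be a Lipschitz probability density on $\R$ with compact support. Let $I\subset\Omega$ be a compact interval on which $v_g\le b$, and let $\theta,\eta\in(0,1)$. There is $\delta>0$ such that the following holds for all $m\ge1$ and $k\le(1-\theta)m$. Let $Z_0\sim\mu$ and $Z_1,\dots,Z_m\sim g$ be independent. Let $A$ be an attack based on the first $k$ moments of $Z_0,\dots,Z_m$. Partition $I$ into intervals $\Gamma$, called cells, of common length $w\le\delta e^{-bm}/m$. Then
\[
\Pr\{Z_0\in A\cap I\}\le\eta+\sum_\Gamma\Ex\Big[\frac{|A\cap\Gamma|}{w};\,Z_0\in\Gamma\Big].
\]
\end{lemma}

\begin{IEEEproof}
An affine change of variable preserves the information in the moments, so assume that $I$ and $\supp g$ lie in $[-1,1]$. Below, $C$ and $c$ are positive constants depending only on $g$ and $\theta$. We take $\delta\le1$. In this proof, $P(t)=\prod_{j=0}^m(t-Z_j)$.

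\emph{Step 1: a localized perturbation.} We construct a fast decreasing polynomial, of the kind studied in \cite{ivanov}. For an integer $q\ge0$, let
\[
D_q(s)=\frac{\sin((2q+1)\arcsin s)}{(2q+1)s}.
\]
This is a polynomial of degree $2q$ with $D_q(0)=1$. On $[-1,1]$ it satisfies $|D_q(s)|\le\min\{1,1/((2q+1)|s|)\}$. For a cell $\Gamma$ with midpoint $x_\Gamma$, put
\[
Q(t)=\prod_{i\ge1}D_{q_i}\Big(\frac{t-x_\Gamma}{3}\Big),\qquad q_i=\Big\lfloor\frac{\theta m}{8i^{4/3}}\Big\rfloor .
\]
Since $\sum_ii^{-4/3}<4$, we have $\deg Q\le\theta m\le m-k$. By (\ref{eq:newton}), adding a multiple of $Q$ to $P$ leaves the first $k$ moments of its roots unchanged.

For $|t-x_\Gamma|\le3$, all factors have absolute value at most $1$. Those with $i^{4/3}\le\theta m|t-x_\Gamma|/(24e)$ have absolute value at most $1/e$. Thus $Q(x_\Gamma)=1$ and, on this range,
\begin{equation}\label{eq:Q}
|Q(t)|\le\min\big\{1,\ e^{1-c(m|t-x_\Gamma|)^{3/4}}\big\}.
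\end{equation}
Bernstein's inequality gives $|Q'|\le m$ on $\Gamma$.

\emph{Step 2: typical configurations.} Condition on $Z_0=x\in I$. For $0\le j\le m$, put $d_j=1+m|Z_j-x|$ and
\[
\alpha_j=\sum_{l\ne j}\frac1{Z_j-Z_l},\qquad
\beta_j=\Big(\sum_{l\ne j}\frac1{(Z_j-Z_l)^2}\Big)^{1/2}.
\]
Let $L_j=|\alpha_j|+\beta_j$. For $M\ge3$, call the configuration \emph{typical} if
\begin{gather}
\sum_jd_j^{-2}\le M,\qquad g(Z_j)\ge\frac1{Mm}\quad(j\ge1),\label{eq:t1}\\
\Big|\frac{P'(x)}{P'(Z_j)}\Big|\le e^{bm+Md_j^{2/3}}\quad(j\ge0),\label{eq:t2}\\
L_j\le Mmd_j^2\quad(j\ge0).\label{eq:t3}
\end{gather}
We show that this fails with probability at most $C/M$, uniformly in $m$ and $x$.

We have $\sum_j\Ex d_j^{-2}\le1+2\|g\|_\infty$ and $\Pr\{g(Z_j)<1/(Mm)\}\le2/(Mm)$. These bounds handle (\ref{eq:t1}).

For (\ref{eq:t2}), let $j\ge1$ and condition also on $Z_j=t$. The logarithm of the left side is the sum of the $m-1$ i.i.d.\ terms
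\[
\zeta_l=\log|x-Z_l|-\log|t-Z_l|,\qquad l\ne0,j.
\]
Their mean is $u_g(x)-u_g(t)\le b$. For $r=2$ and $r=12$, a change of variable gives
\[
\Ex|\zeta_l|^r\le\|g\|_\infty|x-t|\int_\R\Big|\log\Big|\frac{s}{s-1}\Big|\Big|^rds\le C|x-t| .
\]
Rosenthal's inequality \cite{rosenthal} bounds the twelfth central moment of the sum by
\[
C\big((m\Ex\zeta_l^2)^6+m\Ex\zeta_l^{12}\big)\le Cd_j^6 .
\]
So (\ref{eq:t2}) fails with conditional probability at most $CM^{-12}d_j^{-2}$. Take expectations and sum over $j$.

For (\ref{eq:t3}), fix $t\in[-1,1]$ and $\Lambda\ge1$, and consider at most $m$ independent samples from $g$. With probability at least $1-C/\Lambda$, none is within $1/(\Lambda m)$ of $t$. Set the term $1/(t-Z_l)$ to zero inside that distance. It then has second moment at most $C\Lambda m$. Its mean is at most $C$ in absolute value, since $1/s$ is odd and $g$ is Lipschitz. Markov's inequality for the squares gives
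\[
\Pr\Big\{\Big|\sum_l\frac1{t-Z_l}\Big|+\Big(\sum_l\frac1{(t-Z_l)^2}\Big)^{\frac12}>\Lambda m\Big\}\le\frac C\Lambda .
\]
Use this with $t=x$ and $\Lambda=M/3$. Use it again, conditionally on $Z_j$, with $t=Z_j$, $\Lambda=Md_j^2/3$ and $l\ne0,j$. The omitted index $l=0$ adds at most $2\beta_0\le2Mm/3$ to $L_j$. Summing the failure probabilities proves the claim. Fix $M$ so that the total is at most $\eta/2$.

\emph{Step 3: moving the target.} Fix a typical configuration with $x=Z_0\in\Gamma$. Let $\Psi_j$ be the maximum of $|Q|$ within distance $1/m$ of $Z_j$. By (\ref{eq:Q}), $\Psi_0=1$ and $0<\Psi_j\le Ce^{-cd_j^{3/4}}$. Define
\[
r_j=8w\Psi_j\Big|\frac{P'(x)}{P'(Z_j)}\Big|,\qquad B=\sum_{j=0}^mr_j(L_j+Mm).
\]
The decay of $Q$ dominates the fluctuation allowed in (\ref{eq:t2}):
\[
r_j\le\frac{C\delta}{m}e^{Md_j^{2/3}-cd_j^{3/4}}\le\frac{C_M\delta}{md_j^4}.
\]
With (\ref{eq:t1}) and (\ref{eq:t3}), this gives $B\le C_M'\delta$, where $C_M$ and $C_M'$ do not depend on $m$. Take $\delta$ small enough that $B\le1/4$. Then $r_j\le1/m$, $wm\le B$ and $wL_0\le B$. For $j\ne l$,
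\begin{equation}\label{eq:sep}
\frac{r_j+r_l}{|Z_j-Z_l|}\le r_j\beta_j+r_l\beta_l\le B,
\end{equation}
so the intervals $[Z_j-r_j,Z_j+r_j]$ are disjoint. We use $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$. For $|h|\le r_j$, it gives
\begin{equation}\label{eq:local}
P(Z_j+h)=hP'(Z_j)e^{\vartheta_j(h)},\qquad|\vartheta_j(h)|\le|h|L_j,
\end{equation}
where $\vartheta_j(h)=\sum_{l\ne j}\log(1+h/(Z_j-Z_l))$.

For $t\in\Gamma$, put
\[
s(t)=-P(t)/Q(t),\qquad P_t=P+s(t)Q,
\]
so that $P_t(t)=0$. Since $|Q(t)-1|\le B$, (\ref{eq:local}) gives $|s(t)|\le2w|P'(x)|$. At the points $Z_j\pm r_j$, the values of $P$ have opposite signs, and
\[
|P|\ge r_j|P'(Z_j)|/2=4w\Psi_j|P'(x)|>|s(t)Q| .
\]
Hence $P_t$ has a root $Z_j+h_j$ with $|h_j|\le r_j$ for each $j$. These are all its roots, and they are in the same order as the $Z_j$. Also $Z_0+h_0=t$, because $|t-x|\le w<r_0$.

We compare the new configuration with the old one. By (\ref{eq:t1}) and the Lipschitz property of $g$,
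\begin{equation}\label{eq:c1}
\sum_{j\ge1}\Big|\frac{g(Z_j+h_j)}{g(Z_j)}-1\Big|\le CB .
\end{equation}
Let $\mathcal V(Z)=\prod_{j<l}|Z_j-Z_l|$. Using (\ref{eq:sep}), expand each term $\log(1+(h_j-h_l)/(Z_j-Z_l))$. The linear parts sum to $\sum_jh_j\alpha_j$, so
\begin{equation}\label{eq:c2}
\Big|\log\frac{\mathcal V(Z+h)}{\mathcal V(Z)}\Big|\le\sum_j\big(|h_j\alpha_j|+2h_j^2\beta_j^2\big)\le2B .
\end{equation}
Finally, $|h\vartheta_0'(h)|\le w|\alpha_0|+2w^2\beta_0^2\le2B$ for $|h|\le w$, and $w|Q'|\le B$ on $\Gamma$. Differentiating
\[
s(t)=-(t-x)P'(x)e^{\vartheta_0(t-x)}/Q(t)
\]
therefore gives
\begin{equation}\label{eq:c3}
s'(t)=-P'(x)(1+O(B)),\qquad t\in\Gamma .
\end{equation}

\emph{Step 4: conditioning.} Reveal to the attacker the cell $\Gamma$ containing $Z_0$, the order of $Z_0,\dots,Z_m$, and the line $P+\R Q$. This information determines the moments, and hence $A$.

For a fixed order, the map from the roots to the coefficients of $P$ is injective, with Jacobian of absolute value $\mathcal V$. The density in coefficient space is thus
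\[
f(Z_0)\prod_{j\ge1}g(Z_j)\big/\mathcal V(Z).
\]
The conditional density on the revealed line is proportional to this function, restricted to $Z_0\in\Gamma$.

Suppose that the revealed information is compatible with a typical configuration, and take that configuration as the base point in Step 3. The only polynomial on the line that vanishes at $t\in\Gamma$ is $P_t$. By Step 3, each $P_t$ has real roots in the revealed order, with target root $t$. For small $\delta$, (\ref{eq:c3}) shows that $t\mapsto s(t)$ is a diffeomorphism onto its image. So the conditional density of $Z_0$ at $t\in\Gamma$ is proportional to
\[
|s'(t)|\,f(t)\prod_{j\ge1}g(Z_j+h_j)\big/\mathcal V(Z+h).
\]
Combine (\ref{eq:c1})--(\ref{eq:c3}) with the uniform continuity of $\log f$ on $I$. If $\delta$ is small, this expression varies on $\Gamma$ by a factor of at most $1+\eta/2$. The conditional probability of $Z_0\in A$ is then at most $|A\cap\Gamma|/w+\eta/2$. Average this bound, and add $\eta/2$ for the atypical configurations.
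\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
For part 2), $E_\tau$ is continuous and positive on $I$. Choose $a<a'<\min_IE_\tau$. By Theorem~\ref{th:attack}, the intervals of radius $e^{-a'n}$ around the outputs cover all values in $I$ with probability tending to one. There are at most $n$ of them, so their total length is at most $2e^{-an}$ for large $n$.

For part 1) take $b=0$, and for part 3) take $\max_IE_\tau<b<a$. Cover $I$ by finitely many intervals supplied by Lemma~\ref{lem:smooth}. It suffices to treat each separately. We may thus assume that there is a smooth compactly supported $g\le f$ of mass $\tau_0>\tau$ with $v_g\le b$ on $I$. Fix $\tau<\tau_1<\tau_0$ and put $m=\lfloor\tau_1n\rfloor$. Then $k\le(1-\theta)m$ for some $\theta>0$ and all large $n$.

Mark each node $i\in\{2,\dots,n\}$ independently with probability $g(X_i)/f(X_i)$. With probability $1-o(1)$, at least $m$ nodes are marked. Condition on the marks, and on all values except those of node $1$ and the first $m$ marked nodes. These $m$ values are i.i.d.\ with density $g/\tau_0$, independent of $X_1\sim\mu$. The vector $Y$ is now a function of the moments of these $m+1$ values.

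Fix $\eta\in(0,1)$. Apply Lemma~\ref{lem:hide} to $g/\tau_0$, with $b/\tau_0$ in place of $b$. Since $bm/\tau_0\le bn$, we may choose the cell length so that
\[
\delta e^{-bn}/(2m)\le w\le\delta e^{-bn}/m .
\]
Write $a_\Gamma=|A\cap\Gamma|/w$. Uniformly over attacks based on $Y$,
\begin{equation}\label{eq:master}
\Pr\{X_1\in A\cap I\}\le\eta+o(1)+\sum_\Gamma\Ex[a_\Gamma;X_1\in\Gamma].
\end{equation}

If $|A|\le2e^{-an}$ with $a>b$, then $a_\Gamma\le4m\delta^{-1}e^{-(a-b)n}\to0$. Since $\eta$ is arbitrary and $\mu(I)>0$, part 3) follows.

For part 1), let $n_\Gamma$ be the number of the values $X_1,\dots,X_n$ in $\Gamma$. The $a_\Gamma$ are symmetric functions of these values. So the sum in (\ref{eq:master}) equals $\Ex\sum_\Gamma a_\Gamma n_\Gamma/n$. Moreover,
\[
\sum_\Gamma a_\Gamma^2\le\frac{|A\cap I|}{w},\qquad
\Ex\sum_\Gamma\Big(\frac{n_\Gamma}{n}-\mu(\Gamma)\Big)^2\le\frac1n .
\]
The Cauchy--Schwarz inequality gives
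\begin{multline}\label{eq:master2}
\Pr\{X_1\in A\cap I\}\le\eta+o(1)\\
+\Ex\sum_\Gamma a_\Gamma\mu(\Gamma)+\sqrt{\frac{\Ex|A\cap I|}{nw}} .
\end{multline}
When $b=0$ and $|A|\le2\epsilon$, the last two terms sum to at most $2\|f\|_\infty\epsilon+2\sqrt{\epsilon/\delta}$. Let $n\to\infty$, then $\epsilon\to0$, and finally $\eta\to0$.
\end{IEEEproof}

\section{The proof of Theorem \ref{th:sub}}\label{ap:sub}

\begin{IEEEproof}
Suppose first that $k=o(n)$. Fix $\eta\in(0,1)$ and a compact interval $I\subset\Omega$ with $\mu(I)\ge1-\eta$. Take the arcsine law of a slightly larger compact interval in $\Omega$, convolve it with a narrow smooth density, and multiply by a small constant. This gives a smooth $g\le f$ of positive mass with $v_g=0$ on $I$.

Put $m=\max\{2k,\lceil\sqrt n\rceil\}$. Then $m=o(n)$, so the derivation of (\ref{eq:master2}) applies with $b=0$ and $\theta=1/2$. Now $w\to0$ and $nw\to\infty$. The square root in (\ref{eq:master2}) tends to zero because $|A\cap I|\le|I|$. The uniform continuity of $f$ on $I$ gives $\sum_\Gamma a_\Gamma\mu(\Gamma)\le\mu(A)+o(1)$, uniformly in $A$. Hence $\limsup\Delta_{n,k}\le2\eta$, and $\eta$ is arbitrary.

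Conversely, suppose that $k\ge\tau n$ along a subsequence, for some $\tau\in(0,1)$. We claim that $E_\tau$ is positive somewhere in $\Omega$. If $\Omega$ is unbounded, this follows from Lemma~\ref{lem:eq} and (\ref{eq:asym}). If $\Omega$ is bounded, let $\omega$ be its arcsine law and suppose that $E_\tau=0$ on $\Omega$. Then $u_{\nu_\tau}-\tau u_\omega$ is bounded, constant on $\overline\Omega$, and harmonic elsewhere. It is therefore constant, and $\nu_\tau=\tau\omega$. This is impossible, since $\omega$ has an unbounded density and $\nu_\tau\le\mu$.

So $E_\tau>0$ on some compact interval $I\subset\Omega$ of positive length. Apply Theorem~\ref{th:attack} to the first $\lfloor\tau n\rfloor$ moments. It gives sets $A$ of exponentially small length with $\Pr\{X_1\in A\}\ge\mu(I)-o(1)$. Since $\mu(A)\le\|f\|_\infty|A|$, we obtain $\liminf\Delta_{n,k}\ge\mu(I)>0$ along the subsequence.
\end{IEEEproof}

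\end{document}
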